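# CONSISTENT ONE-BIT ESTIMATION WITH ANY NUMBER OF BOUNDED OUTLIERS: SHARP RATES AND THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tsakonas, Jaldén, Sidiropoulos and Ottersten showed that a sparse vector can be estimated consistently from $N$ noisy one-bit measurements when $o(N)$ of them carry bounded additive outliers. We show that, if the design distribution has a density bounded below on some ball, no condition on the number of outliers is needed. Maximum likelihood can fail in this regime, so we use a minimum distance estimator, and we prove that it is minimax rate-optimal for every number of outliers from $0$ to $N$. We also determine the minimax rate for outliers of unrestricted size. Consistency is then possible exactly when the number of clean measurements is of larger order than $N/\sqrt{\log N}$ for Gaussian designs, and than $N\sqrt{\log\log N/\log N}$ for bounded designs. For Gaussian designs, the rates are also sharp in the dimension and the sparsity.

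***Index Terms***— One-bit measurements, probit regression, outliers, sparsity, minimax lower bounds.

## 1. INTRODUCTION

Binary data, such as consumer choices or the outputs of a one-bit quantizer, are often modeled as signs of noisy linear measurements. Tsakonas *et al.* [1], [2] made this model robust by adding one outlier variable per measurement:

$$y_i=\operatorname{sign}(\mathbf d_i^{\rm T}\mathbf w+e_i+o_i),\qquad i=1,\dots,N. \tag{M2}$$

The observed vectors $\mathbf d_i\in\mathbb R^p$ are i.i.d. with law $P$. The $e_i$ are i.i.d. centered Gaussian, independent of the design, with a known variance that we scale to one. The unknowns are deterministic and belong to

$$\mathcal W=\{\mathbf w:\|\mathbf w\|_0\le\kappa_w,\ \|\mathbf w\|\le R_w\},\qquad \mathcal O=\{\mathbf o\in\mathbb R^N:\|\mathbf o\|_0\le\kappa_o,\ \|\mathbf o\|_\infty\le R_o\},$$

where $1\le\kappa_w\le p$ and $\|\cdot\|$ is the Euclidean norm. In [1], $\mathbf w$ lies in a box. For fixed $p$ this does not affect the rates below, since a box lies between two balls.

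Theorem 2 of [1] states that the maximum likelihood (ML) estimate of $\mathbf w$ is consistent if $R_o<\infty$, an identifiability condition holds, and $\kappa_o/N\to0$. It gives no rate. Our goal is to determine, for every $\kappa_o$, the minimax root mean-square error

$$\mathcal R\triangleq\inf_{\hat{\mathbf w}}\ \sup_{\mathbf w\in\mathcal W,\ \mathbf o\in\mathcal O}\big(\mathbb E\|\hat{\mathbf w}-\mathbf w\|^2\big)^{1/2}.$$

Throughout, $c,C$ are positive constants that may change between occurrences. They depend only on $P,p,R_w,R_o$, unless stated otherwise. We use two conditions on the design:

- **(D1)** $P$ dominates a positive multiple of Lebesgue measure on some ball.
- **(D2)** $P$ has a density bounded below by $c\exp(-C\|\mathbf d\|^2)$ on $\mathbb R^p$.

Let $\epsilon=\kappa_o/N$ and $\alpha=1-\epsilon$. For $\eta>0$, put

$$L=L(\eta)=\log(16+\epsilon/\eta),\qquad K=K(\eta)=L/\log L,$$

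and define $\rho=\rho(\eta)$ in three cases:

| Case | Assumptions | $\rho$ | $\mathcal R\to0$ exactly when |
|---|---|---|---|
| (A) | $R_o<\infty$, (D1) | $\epsilon/(K+\alpha^2K^2)$ | always |
| (B) | $R_o=\infty$, (D1), $P$ has bounded support | $\epsilon/(1+\alpha^2K)$ | $\alpha^2\log N/\log\log N\to\infty$ |
| (C) | $R_o=\infty$, (D2) | $\epsilon/(1+\alpha^2L)$ | $\alpha^2\log N\to\infty$ |

Our main result, Theorem 3, is that in all three cases

$$\mathcal R\asymp N^{-1/2}+\rho(N^{-1/2})\qquad\text{uniformly in }0\le\kappa_o\le N. \tag{1}$$

Case (A) is the bounded-outlier setting of [1]. There the error is of order $(\log\log N/\log N)^2$ for fixed $\epsilon\in(0,1)$, and of order $\log\log N/\log N$ when every measurement may be contaminated. Theorem 4 extends (1) to growing dimension. Two lines of earlier work are closest to these results.

**Robust One-bit Compressed Sensing:** Plan and Vershynin [3] recover the direction of $\mathbf w$ under a Gaussian design and an unknown link, and we use their estimator in Section 5. For adversarial sign flips, the bounds in [3], [4] concern the direction and do not vanish at a fixed flip fraction. Norm estimation with known dithers is treated in [5], and oblivious corruptions added after the link function in [6]. These results do not give consistency for the full vector $\mathbf w$ in (M2) when $\kappa_o\asymp N$. The norm, which is needed to predict choice probabilities, is the difficult part.

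**Variance Estimation under Mean Shifts:** Estimating $\|\mathbf w\|$ amounts to estimating the variance of the Gaussian part of $(e_i+o_i)/\|\mathbf w\|$. If these variables are observed directly, the minimax rate is $N^{-1/2}+\epsilon/L(N^{-1/2})$ for unbounded shifts with $\epsilon<1/2$ [7], [8]. It is $\log\log N/\log N$ for bounded shifts without sparsity [9]; see also [10] for a related distance-based estimator. These rates agree with (1) in case (C) with $\epsilon<1/2$ and in case (A) with $\epsilon=1$, and the lower bounds in those two ranges are essentially due to [7], [9]. To our knowledge, the one-bit upper bounds, the rates in the remaining ranges, and the two thresholds in the table are new.

Our proofs use several known ideas: averaging a Fourier transform to detect an atom, as in [11]; matching moments by Gauss quadrature, as in [9], [12]; and Pólya's criterion for characteristic functions.

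## 2. IDENTIFICATION FOR MODEL M2

We do not try to identify the individual $o_i$, and work only with their empirical distribution. It belongs to the set $\mathcal M$ of probability measures $\mu$ on $[-R_o,R_o]\cap\mathbb R$ with $\mu\{0\}\ge\alpha$. Let $\phi,\Phi$ be the standard normal density and distribution function, and let $\operatorname{sinc}u=\sin u/u$. For $\theta=(\mathbf w,\mu)$, define

$$G_\theta(\mathbf d)=\int\Phi(\mathbf d^{\rm T}\mathbf w+x)\,d\mu(x),\qquad \|g\|_P=\sup_Q\Big|\int_Qg\,dP\Big|,$$

where $Q$ ranges over axis-parallel boxes. The next theorem shows that $G_\theta$ determines $\mathbf w$, in a quantitative form.

**Theorem 1.** *In cases (A)–(C), let $\epsilon\in[0,1]$ and $\theta_1,\theta_2\in\mathcal W\times\mathcal M$. If $\|G_{\theta_1}-G_{\theta_2}\|_P\le\eta$, then*

$$\|\mathbf w_1-\mathbf w_2\|\le C(\eta+\rho(\eta)).$$

*Proof.* It suffices to treat $L\ge L_0$ for a large constant $L_0$. Indeed, if $L<L_0$, then $\epsilon<\epsilon'\triangleq\mathrm e^{L_0}\eta$. If $\epsilon'>1$, the claim is trivial. Otherwise we apply the result with $\epsilon'$, which enlarges $\mathcal M$ and gives a value of $\rho$ at most $\epsilon'$.

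In cases (B) and (C) we may assume $\alpha\ge L^{-1/2}$, since otherwise $\rho\ge1/4$. Note also that $\rho\ge\epsilon/(2L^2)$ in all cases.

We may suppose that $a\triangleq\|\mathbf w_1\|\ge\|\mathbf w_2\|$ and $a>0$. Set

$$r=\|\mathbf w_2\|/a,\quad q=1-r^2,\quad \Delta=\epsilon+\|\mathbf w_1-\mathbf w_2\|,\quad f_j(t)=\int\phi(t+x)\,d\mu_j(x).$$

*Step 1: reduction to one dimension.* In cases (A) and (B), let $B(\mathbf d_0,2b)$ be the ball in (D1). In case (C), take $\mathbf d_0=\mathbf 0$ and $b=c\sqrt L$ with $c$ small. On this ball, $\|\mathbf d\|\le C\sqrt L$, and $P$ dominates $c\,\mathrm e^{-L/2}$ times Lebesgue measure. The point $t_0=\mathbf d_0^{\rm T}\mathbf w_1$ satisfies $|t_0|\le Ca$. Hence

$$f_1(t_0)\ge c\ \text{ in case (A)},\qquad f_1(t_0)\ge\alpha\phi(t_0)\ge cL^{-1/2}\ \text{ otherwise}. \tag{2}$$

Write $\mu_j=\alpha\delta_0+\epsilon\mu_j'$ with probability measures $\mu_j'$. This decomposition shows that the first and second derivatives of $g=G_{\theta_1}-G_{\theta_2}$ are bounded by $C\Delta\sqrt L$ on the ball.

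Let $Q$ be a cube of side $s=\mathrm e^{-L/(2p+2)}$ centered at $\mathbf d\in B(\mathbf d_0,3b/2)$. Since $\eta\le2\Delta\mathrm e^{-L}$,

$$|g(\mathbf d)|\le\eta/P(Q)+C\Delta\sqrt L\,s\le C\Delta\sqrt L\,s.$$

Difference quotients with step $\sqrt s$ then give, on $B(\mathbf d_0,b)$,

$$\|\nabla g(\mathbf d)\|=\|\mathbf w_1f_1(\mathbf d^{\rm T}\mathbf w_1)-\mathbf w_2f_2(\mathbf d^{\rm T}\mathbf w_2)\|\le\Delta\mathrm e^{-cL}. \tag{3}$$

Here and below, constants and powers of $L$ are absorbed into $\mathrm e^{-cL}$.

By (2) and (3) at $\mathbf d_0$, the vector $\mathbf w_1$ is within $\Delta\mathrm e^{-cL}$ of a positive multiple of $\mathbf w_2$. The inequality $\big\|\mathbf x/\|\mathbf x\|-\mathbf z/\|\mathbf z\|\big\|\le2\|\mathbf x-\mathbf z\|/\|\mathbf x\|$ gives $\|\mathbf w_2-r\mathbf w_1\|\le\Delta\mathrm e^{-cL}$, which also holds if $\mathbf w_2=\mathbf 0$. Consequently $\Delta\le2(\epsilon+aq)$ and

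$$\|\mathbf w_1-\mathbf w_2\|\le2aq+\epsilon\,\mathrm e^{-cL}.$$

It remains to prove $aq\le C\rho$.

The map $\mathbf w\mapsto\mathbf wf_2(\mathbf d^{\rm T}\mathbf w)$ is $C\sqrt L$-Lipschitz for $\|\mathbf w\|\le R_w$. We can therefore replace $\mathbf w_2$ by $r\mathbf w_1$ in (3), and obtain

$$a|f_1(t)-rf_2(rt)|\le(\epsilon+aq)\mathrm e^{-cL}\quad\text{for }t\in J\triangleq[t_0-ab,t_0+ab]. \tag{4}$$

We also have $|f_1(t_0)-f_2(rt_0)|\le C(\epsilon+aq)$. If $a\le L^{-3}$, these two bounds yield $a(1-r)f_1(t_0)\le CL^{-3}(\epsilon+aq)$. By (2), $aq\le C\epsilon L^{-5/2}\le C\rho$, as required. From now on, $a>L^{-3}$.

*Step 2: analytic continuation.* Let $M_j(z)=\int\mathrm e^{-zx-x^2/2}d\mu_j(x)$, and consider the entire function

$$M(z)=\frac{f_1(z)-rf_2(rz)}{\phi(z)}=M_1(z)-r\mathrm e^{qz^2/2}M_2(rz).$$

In cases (A) and (B), $J\subset[-T_0,T_0]$ for a constant $T_0\ge1$. In case (C), put $T_0=1$ and shrink $b$ by a constant factor, so that $1/\phi$ can be absorbed into the exponential in (4). In all cases,

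$$|M|\le(\epsilon+q)\mathrm e^{-c_1L}\quad\text{on }J.$$

Let $H(T)=T+qT^2$ in case (A), and $H(T)=T^2$ otherwise. The common part $\alpha\delta_0$ contributes at most $q+q|z|^2\mathrm e^{q|z|^2/2}$ to $|M(z)|$. For the remaining parts, use $|\mathrm e^{-zx-x^2/2}|\le\min\{\mathrm e^{|z|^2/2},\mathrm e^{|x||z|}\}$. Thus, for $T\ge1$ and a constant $C_1\ge1$,

$$|M(z)|\le(\epsilon+q)\mathrm e^{C_1H(T)}\quad\text{on }|z|=5T.$$

For $T\ge T_0$, interpolate $M$ at $m+1$ equally spaced points of $J'=J\cap[-T,T]$, including its endpoints. On $|z|\le T$, the absolute values of the Lagrange basis polynomials sum to at most $(4Tm/|J'|)^m/m!\le(4\mathrm eT/|J'|)^m$. By Hermite's contour formula, the interpolation error there is at most $2^{-m}\max_{|z|=5T}|M|$. Hence

$$\max_{|z|\le T}|M|\le(\epsilon+q)\Big[(4\mathrm eT/|J'|)^m\mathrm e^{-c_1L}+2^{-m}\mathrm e^{C_1H(T)}\Big].$$

Take $m=\lfloor c_2K\rfloor$ in cases (A) and (B), and $m=\lfloor c_2L/\log(\mathrm eR_w/a)\rfloor$ in case (C). Then $cK\le m\le L$.

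Call $T\ge T_0$ *admissible* if $C_1H(T)\le m/2$. For such $T$, we have $T/|J'|\le CL^4$ in cases (A) and (B), and $T/|J'|\le CR_w/a$ in case (C). For $c_2$ small, it follows that $(4\mathrm eT/|J'|)^m\le\mathrm e^{c_1L/2}$. Therefore

$$\max_{|z|\le T}|M(z)|\le\xi\triangleq(\epsilon+q)\mathrm e^{-cK}\quad\text{for every admissible }T. \tag{5}$$

*Step 3: using the clean measurements.* Suppose $\alpha\ge L^{-1/2}$ and $T$ is admissible. We have

$$\int_{-1}^1(1-|u|)M_1(\mathrm iTu)\,du=\int\operatorname{sinc}^2(Tx/2)\,\mathrm e^{-x^2/2}d\mu_1(x)\ge\alpha.$$

Since $|M_2|\le1$ on the imaginary axis, (5) gives

$$\alpha-\xi\le\int_{-1}^1(1-|u|)\mathrm e^{-qT^2u^2/2}du\le(1+c_0qT^2)^{-1/2}$$

for an absolute constant $c_0>0$. The last inequality holds because the integral is strictly decreasing in $x=qT^2$, equals $1-x/12+O(x^2)$ near zero, and is at most $\sqrt{2\pi/x}$.

As $\xi\le\alpha/2$, we get $c_0qT^2\le8(\epsilon+\xi)/\alpha^2$. The factor $\alpha^{-2}\mathrm e^{-cK}\le L\mathrm e^{-cK}$ is small, so the term in $q$ on the right can be absorbed:

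$$q\le C\epsilon/(\alpha T)^2. \tag{6}$$

In cases (B) and (C), take $T^2=m/(2C_1)$. In case (B) this gives $aq\le C\epsilon/(\alpha^2K)$. In case (C) it gives $aq\le C\epsilon/(\alpha^2L)$, because $a\log(\mathrm eR_w/a)\le R_w$. Together with $aq\le R_w$, these bounds prove both cases.

*Step 4: using the bound on the outliers.* In case (A), (2) and (4) imply $r\ge c$. We may assume $q>0$. Let $T=A/q$, where $A\ge T_0$ is a large constant. Then

$$-M(T)\ge c\,\mathrm e^{(A/2-R_o)T}-\mathrm e^{R_oT}>1.$$

By (5), this $T$ is not admissible. Since $H(T)=(A+A^2)/q$, we conclude that $q\le C/K$. This proves the claim if $\alpha\le K^{-1/2}$.

If $\alpha>K^{-1/2}$, the bound $q\le C/K$ shows that $T=cK$ is admissible for small $c$. Then (6) gives $q\le C\epsilon/(\alpha K)^2\le C\rho$. □

Some condition on $P$ is unavoidable. If $p=1$ and $d_i\equiv1$, setting each $o_i$ to a fixed positive value with probability $\epsilon/2$ produces the same data law as a larger $w$ without outliers.

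## 3. LOWER BOUNDS FOR MODEL M2

The Cramér-Rao bound of [1] applies to unbiased estimators. Here we bound the error of all estimators, by imitating a small increase in the noise variance with outliers that leave a prescribed fraction of the measurements clean. The main ingredient is the following lemma, in which $\mathcal N_v=\mathcal N(0,v)$ and all constants are absolute.

**Lemma 1.** *Let $n$ be a sufficiently large multiple of four, and let $\beta\in[0,1)$. There exist a symmetric probability measure $\nu$ on $[-\sqrt n,\sqrt n]$, with infinite support and $\nu\{0\}=\beta$, and a number $v$ with*

$$c\,\frac{1-\beta}{1+\beta^2n}\le v\le1-\beta,$$

*such that the measure $d\lambda=\mathrm e^{-x^2/2}d(\nu*\mathcal N_v)$ has mass at least $c$ and satisfies*

$$\int F\,d\lambda\ge\beta F(0)\quad\text{for every polynomial }F\ge0\text{ of degree at most }n. \tag{7}$$

*Proof.* Put $R=\sqrt n$ and $T=4\sqrt n$. For $h\in[1/T,1]$, let $k_h(x)=h/(\pi(h^2+x^2))$, and define

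$$V(x)=F(x)\mathrm e^{-x^2/2},\qquad W(x)=F(x)\operatorname{sinc}^n(4x/R),\qquad I_h=\int_{-R}^RVk_h\,dx.$$

The function $W\ge0$ is the Fourier transform of a finite complex measure on $[-T,T]$. Since $|\operatorname{sinc}u|\le\mathrm e^{-u^2/32}$ for $|u|\le4$, we have $W\le V$ on $[-R,R]$.

For $|x|>R$, Chebyshev's growth bound gives $F(x)\le(2|x|/R)^n\max_{[-R,R]}F$. Markov's polynomial inequality gives $\max_{[-R,R]}F\le Cn^2R^{-1}\int_{-R}^RF$. As $k_h\ge cn^{-3/2}$ on $[-R,R]$, it follows that

$$W(x)\le Cn^3(\sqrt{\mathrm e}/2)^nI_h\le I_h\qquad(|x|>R).$$

Consequently,

$$\int Wk_h\,dx\le2I_h,\qquad \int W\,d\mathcal N_v\le\int V\,d\mathcal N_v+vI_h. \tag{8}$$

We next use the periodic form of Pólya's criterion. Let $\Pi$ be a finite symmetric measure whose Fourier transform $\hat\Pi$ is nonnegative, convex and nonincreasing on $[0,T]$. On $[-T,T]$, $\hat\Pi$ is a nonnegative constant plus a mixture of triangles $(u-|\omega|)_+$ with $u\le T$. Its Fourier coefficients $b_j$ on this interval are therefore nonnegative and summable. Hence

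$$\int W\,d\Pi=\sum_{j\in\mathbb Z}b_jW(j\pi/T)\ge b_0W(0)=\frac{F(0)}T\int_0^T\hat\Pi(\omega)\,d\omega. \tag{9}$$

Let $\nu=\beta\delta_0+(1-\beta)\bar k_h$, where $\bar k_h$ is the Cauchy law $k_h$ conditioned on $[-R,R]$. Suppose $v\le h^2$. Since $\nu[-1,1]\ge1/2$, the mass of $\lambda$ is at least $c$.

For $0\le x\le R$ and $0\le u\le\sqrt v$, we have $k_h(x-u)\ge k_h(x)/2$. By symmetry, $\bar k_h*\mathcal N_v$ thus has density at least $k_h/6$ on $[-R,R]$, and

$$\int F\,d\lambda\ge\beta\int V\,d\mathcal N_v+(1-\beta)I_h/6. \tag{10}$$

If $\beta<1/48$, take $h=\min\{1/2,1/(48\beta T)\}$ and $v=h^2$. Applying (8) and (9) with $\hat\Pi(\omega)=\mathrm e^{-h|\omega|}$ gives $I_h\ge F(0)/(4hT)$. Then (10) implies (7).

If $\beta\ge1/48$, take $h=1/T$, $v=(1-\beta)/(42T^2)$ and $\Pi=\mathcal N_v+\mathrm e\,vT^2k_h$. On $[0,T]$, the function

$$\hat\Pi(\omega)=\mathrm e^{-v\omega^2/2}+vT^2\mathrm e^{1-\omega/T}$$

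is decreasing, is at least one, and has second derivative at least $-v+v=0$. By (8) and (9), $F(0)\le\int V\,d\mathcal N_v+7vT^2I_h$. Again (10) implies (7). Both choices of $v$ satisfy the stated bounds. □

We also need some standard properties of Gauss quadrature [13]. Let $\Pi$ be a finite symmetric measure with infinite support and all moments finite. Its quadrature $\Pi^\sharp$ with $n/2+1$ nodes is a symmetric positive measure. It has the same moments as $\Pi$ up to order $n+1$, and none of its even moments exceeds that of $\Pi$.

If $l_x$ is the Lagrange basis polynomial of a node $x$, then

$$\Pi^\sharp\{x\}=\int l_x^2\,d\Pi,\qquad x=\frac{\int u\,l_x(u)^2\,d\Pi(u)}{\int l_x^2\,d\Pi}. \tag{11}$$

The number of nodes is odd, so zero is a node. Thus $\Pi^\sharp\{0\}\ge\Pi\{0\}$, and (7) gives $\lambda^\sharp\{0\}\ge\beta$.

For $Z\sim\mathcal N_1$ and any real polynomial $l$, the Hermite recurrence gives $|\mathbb E\,Zl(Z)^2|\le2\sqrt{\deg l}\ \mathbb E\,l(Z)^2$. Suppose $\Pi$ is a measure on $[-\sqrt n,\sqrt n]$ convolved with $\mathcal N_u$, where $0\le u\le1$. Applying this inequality conditionally in (11) shows that all nodes lie in $[-3\sqrt n,3\sqrt n]$.

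**Theorem 2.** *In cases (A)–(C), $\mathcal R\ge c\big(N^{-1/2}+\rho(N^{-1/2})\big)$ for all $N$ and $0\le\kappa_o\le N$. The bounds for cases (A) and (C) hold for every design law, with $c$ depending only on $R_w,R_o$.*

*Proof.* Let $\mathbf w_1=(R_w,0,\dots,0)^{\rm T}$ and $\mathbf w_2=\mathbf w_1/s$, with $1<s\le2$. Under hypothesis $k\in\{1,2\}$, let $\mathbf w=\mathbf w_k$ and draw the $o_i$ i.i.d. from a law $\mu_k$. Then

$$y_i=\operatorname{sign}(\mathbf d_i^{\rm T}\mathbf w_1+U_i),$$

where $U_i=e_i+o_i$ under the first hypothesis and $U_i=s(e_i+o_i)$ under the second.

Suppose that $\mathbf o\in\mathcal O$ with probability at least $0.9$ under both hypotheses, and that the $\chi^2$ divergence between the two laws of $(\mathbf d_i,y_i)$ is at most $1/(100N)$. Le Cam's two-point argument [14] then gives $\mathcal R\ge c(s-1)$. By data processing, it is enough to bound the divergence between the laws of $U_i$. When $R_o=\infty$ we may also use $o_i=\pm\infty$, since the resulting data laws are total variation limits of those with large finite outliers.

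Taking $\mu_1=\mu_2=\delta_0$ and $s=1+cN^{-1/2}$ gives $\mathcal R\ge cN^{-1/2}$.

For the second term, assume $\epsilon>0$ and set

$$\beta=\min\{1-\epsilon/10,\ 2\alpha+40/N\}. \tag{12}$$

If $\mu_k\{0\}\ge\beta$, then $\Pr[\|\mathbf o\|_0>\kappa_o]\le0.1$. This follows from Markov's inequality when the first term attains the minimum, and from Chebyshev's inequality otherwise. Also $\epsilon/10\le1-\beta\le\epsilon$, so $N(1-\beta)^2\le\mathrm e^{2L}$, where $L=L(N^{-1/2})$.

Let $A$ be a large constant. Let $n$ be the least multiple of four above $AK$ in cases (A) and (B), and above $AL$ in case (C). Lemma 1 supplies $\nu,v,\lambda$ with

$$v\ge c\epsilon/(1+\alpha^2n).$$

For even $j\ge2$, we have $x^j\mathrm e^{-x^2/2}\le j^{j/2}\min\{1,x^2\}$. Therefore

$$\int x^jd\lambda\le j^{j/2}(1-\beta+v)\le2(1-\beta)j^{j/2}. \tag{13}$$

*Cases (A) and (C).* Completing the square shows that $\bar\lambda\triangleq\lambda/\lambda(\mathbb R)$ equals $\nu'*\mathcal N_{v'}$, where $v'=v/(1+v)$. The law $\nu'$ is obtained by weighting $\nu$ with $\mathrm e^{-x^2/(2+2v)}$, normalizing, and mapping $x\mapsto x/(1+v)$. In particular, $\nu'\{0\}\ge\beta$.

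Let $X_1\sim\bar\lambda^\sharp$ and $X_2\sim(\nu')^\sharp$. Both vanish with probability at least $\beta$ and are bounded by $3\sqrt n$. Take $\tau=R_o^2/(9n)$ in case (A), and $\tau=\mathrm e^{-2}$ in case (C). Put $s=\sqrt{1+\tau v'}$, and let $\mu_1,\mu_2$ be the laws of $\sqrt\tau X_1$ and $\sqrt\tau X_2/s$. Both respect the bound $R_o$.

With independent standard normal $Z,Z'$, the two laws of $U_i$ are those of $Z+\sqrt\tau Y_k$, where

$$Y_1=X_1,\qquad Y_2=X_2+\sqrt{v'}Z'.$$

Each $Y_k$ is symmetric, has the moments of $\bar\lambda$ up to order $n$, and has no larger even moments. Let $g_k$ be the density of $Z+\sqrt\tau Y_k$. Jensen's inequality gives $g_1\ge\phi\,\mathrm e^{-\tau\mathbb EY_1^2/2}\ge c\phi$. By the Hermite expansion and (13),

$$\int\frac{(g_1-g_2)^2}{g_1}\le C\int\frac{(g_1-g_2)^2}{\phi}=C\sum_{j>n}\frac{\tau^j(\mathbb EY_1^j-\mathbb EY_2^j)^2}{j!}\le C(1-\beta)^2(\mathrm e\tau)^n.$$

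In case (C), $(\mathrm e\tau)^n\le\mathrm e^{-AL}$. In case (A), $(\mathrm e\tau)^n\le n^{-n/2}\le\mathrm e^{-AL/4}$ for large $A$, because $K\ge\sqrt L$. In both cases the divergence is at most $1/(100N)$ for large $A$. Hence $\mathcal R\ge c\tau v\ge c\rho$.

*Case (B).* Expanding $\mathrm e^{x^2/2}$ in even powers shows that the measure $\mathrm e^{x^2/2}d\lambda^\sharp$ has mass at most $\int\mathrm e^{x^2/2}d\lambda=1$. Let $\mu_1$ be this measure, with the missing mass split equally between $\pm\infty$. Put $s=\sqrt{1+v}$, and let $\mu_2$ be the law of $X/s$ for $X\sim\nu$. Both laws have mass at least $\beta$ at zero.

On $\mathbb R$, the two densities of $U_i$ differ by $\phi(t)\int\mathrm e^{tx}d(\lambda^\sharp-\lambda)(x)$. On any fixed bounded interval, and for large $A$, (13) bounds the absolute difference by

$$2(1-\beta)\sum_{j>n}(\mathrm e|t|/\sqrt j)^j\le C(1-\beta)n^{-n/4}.$$

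Both laws of $U_i$ are symmetric, and $\mathbf d_i^{\rm T}\mathbf w_1$ is bounded. So the two values of $\Pr[y_i=1\mid\mathbf d_i]$ differ by at most $C(1-\beta)n^{-n/4}$, and they lie in $[c,1-c]$. The divergence is thus at most $C(1-\beta)^2n^{-n/2}\le1/(100N)$. Hence $\mathcal R\ge cv\ge c\rho$. □

## 4. ESTIMATOR PROPERTIES

The ML estimator of [1] maximizes $\sum_i\log\Phi(y_i(\mathbf d_i^{\rm T}\mathbf w+o_i))$ over $\mathcal W\times\mathcal O$. With a linear outlier budget it can be inconsistent, even on clean data.

**Proposition 1.** *Let $p=1$, $P=\mathcal N_1$, $R_o<\infty$ and $\kappa_o/N\to\epsilon_0\in(0,1/2)$. If the true parameters are $\mathbf o=\mathbf 0$ and a sufficiently small $w_0>0$, the ML estimate does not converge in probability to $w_0$.*

*Proof.* Put $l=\log\Phi$ and $m_i=y_id_i$. For small $w_0$, $\Pr[m_1<0]=\mathbb E\,\Phi(-w_0|d_1|)>\epsilon_0$, so the $\epsilon_0$-quantile $m_*$ of $m_1$ is negative.

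The function $l(t+R_o)-l(t)$ is positive and strictly decreasing. For every $w>0$, the maximizing $\mathbf o$ therefore has $o_i=R_oy_i$ at the $\kappa_o$ smallest $m_i$. The clean score has mean zero, so the derivative at $w_0$ of the profile log-likelihood, divided by $N$, converges in probability to

$$\mathbb E\big[m_1\big(l'(w_0m_1+R_o)-l'(w_0m_1)\big)\mathbb 1\{m_1\le m_*\}\big]>0.$$

Since $|l''|\le1$, this derivative is Lipschitz in $w>0$ with constant $N^{-1}\sum_id_i^2\to1$. With probability tending to one, it is positive on a fixed neighborhood of $w_0$, which then contains no maximizer. □

We instead fit the distribution of the outliers, without assigning them to measurements. Let $\hat\theta=(\hat{\mathbf w},\hat\mu)$ solve, to within $N^{-1/2}$ in objective value,

$$\underset{\theta\in\mathcal W\times\mathcal M}{\text{minimize}}\quad D_N(\theta)\triangleq\sup_Q\Big|\frac1N\sum_{i:\,\mathbf d_i\in Q}\big(\mathbb 1\{y_i=1\}-G_\theta(\mathbf d_i)\big)\Big|. \tag{14}$$

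This uses the same prior information as the ML estimator. In particular, it does not require knowledge of $P$.

**Theorem 3.** *In cases (A)–(C), for all $N$ and $0\le\kappa_o\le N$, the estimator (14) satisfies*

$$\sup_{\mathbf w\in\mathcal W,\ \mathbf o\in\mathcal O}\big(\mathbb E\|\hat{\mathbf w}-\mathbf w\|^2\big)^{1/2}\asymp\mathcal R\asymp N^{-1/2}+\rho(N^{-1/2}).$$

*In case (A), it is uniformly consistent for every sequence $\kappa_o\le N$. In cases (B) and (C), a uniformly consistent estimator exists if and only if the condition in the table of Section 1 holds.*

*Proof.* Let $\theta_0=(\mathbf w,N^{-1}\sum_i\delta_{o_i})\in\mathcal W\times\mathcal M$, and define

$$\Gamma_1=\sup_Q\Big|\frac1N\sum_i\mathbb 1\{y_i=1,\ \mathbf d_i\in Q\}-\int_QG_{\theta_0}dP\Big|,$$

$$\Gamma_2=\sup_{Q,\theta}\Big|\frac1N\sum_iG_\theta(\mathbf d_i)\mathbb 1\{\mathbf d_i\in Q\}-\int_QG_\theta\,dP\Big|.$$

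In each line the integral is the expectation of the average. Each $G_\theta$ is a mixture of indicators of half-spaces. So $\Gamma_2$ is at most the empirical deviation over intersections of a box and a half-space, which form a VC class.

The VC bound [15], whose proof by symmetrization and chaining needs only independent observations, gives $\mathbb E\Gamma_1^2+\mathbb E\Gamma_2^2\le C/N$. Since $D_N(\theta_0)\le\Gamma_1+\Gamma_2$,

$$\|G_{\hat\theta}-G_{\theta_0}\|_P\le D_N(\hat\theta)+\Gamma_1+\Gamma_2\le2(\Gamma_1+\Gamma_2)+N^{-1/2}\triangleq SN^{-1/2}, \tag{15}$$

where $S\ge1$ and $\mathbb ES^2\le C$.

From the definitions, $K(\eta)/K(S\eta)\le L(\eta)/L(S\eta)\le1+\log S$. Thus $\rho(S\eta)\le(1+\log S)^2\rho(\eta)\le CS\rho(\eta)$, and Theorem 1 gives

$$\|\hat{\mathbf w}-\mathbf w\|\le CS\big(N^{-1/2}+\rho(N^{-1/2})\big).$$

Taking second moments proves the upper bound. Theorem 2 gives the lower bound.

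Finally, if $\epsilon\le N^{-1/4}$, then $\rho\le N^{-1/4}$. Otherwise $L\asymp\log N$ and $K\asymp\log N/\log\log N$. The consistency statements follow. □

Three further properties of (14) are worth recording.

First, if $\zeta N$ labels are flipped arbitrarily, $\Gamma_1$ grows by at most $\zeta$. In case (A), consistency therefore survives $o(N)$ adversarial flips on top of $N$ outliers. Likewise, if the empirical law of the $o_i$ is only within total variation $\zeta$ of some $\mu\in\mathcal M$, then (15) holds for $\theta_0=(\mathbf w,\mu)$ with an extra term $2\zeta$.

Second, the estimator remains consistent without (D1) in the regime $\kappa_o=o(N)$ of [1]. There (15) gives $\|\Phi(\mathbf d^{\rm T}\hat{\mathbf w})-\Phi(\mathbf d^{\rm T}\mathbf w)\|_P\to0$ in probability. Compactness of $\mathcal W$ then gives consistency whenever the clean model identifies $\mathbf w$.

Third, (14) is a linear program in $\mu$ once $\mathbf w$ is fixed and the support of $\mu$ is restricted to a grid. For fixed $p$, a grid search over $\mathbf w$ reaches the required accuracy in time polynomial in $N$ and $\max_i\|\mathbf d_i\|$.

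## 5. EXTENSION TO GROWING DIMENSION

For Gaussian designs we can estimate the direction first, and then apply (14) in one dimension. Let

$$\psi=\sqrt{\kappa_w\log(\mathrm ep/\kappa_w)/N}.$$

If $R_o<\infty$, put $\alpha_*=1$ and take $\rho$ from case (A). If $R_o=\infty$, put $\alpha_*=\alpha$ and take $\rho$ from case (C).

**Theorem 4.** *Let $P=\mathcal N(\mathbf 0,\mathbf I_p)$. For all $N\ge2$, $1\le\kappa_w\le p$ and $0\le\kappa_o\le N$,*

$$\mathcal R\asymp\min\{1,\psi/\alpha_*\}+\rho(N^{-1/2}),$$

*with constants depending only on $R_w,R_o$.*

*Proof. Upper bound.* Split the indices uniformly at random into sets $I_1,I_2$ of sizes $\lfloor N/2\rfloor,\lceil N/2\rceil$. Let $\alpha_k$ be the fraction of $i\in I_k$ with $o_i=0$, and let $\zeta_k=(\alpha-\alpha_k)_+$. The hypergeometric variance bound gives $\mathbb E\zeta_k^2\le C/N$.

Following [3], let $\hat{\mathbf u}$ be a $\kappa_w$-sparse unit vector maximizing the inner product with $\mathbf z=|I_1|^{-1}\sum_{i\in I_1}y_i\mathbf d_i$. It is found by hard thresholding. Put $a=\|\mathbf w\|$. Gaussian integration by parts gives $\mathbb E[\mathbf z\mid I_1]=\gamma\mathbf w$, where

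$$\gamma=\frac2{|I_1|\sqrt{1+a^2}}\sum_{i\in I_1}\phi\Big(\frac{o_i}{\sqrt{1+a^2}}\Big)\ge c(\alpha_*-\zeta_1).$$

Let $\Xi$ be the largest inner product of $\mathbf z-\gamma\mathbf w$ with a $2\kappa_w$-sparse unit vector. The vectors $y_i\mathbf d_i$ are independent and sub-Gaussian with an absolute constant. A net argument and a union bound over supports therefore give $\mathbb E\Xi^2\le C\psi^2$.

If $a>0$ and $\mathbf u=\mathbf w/a$, optimality of $\hat{\mathbf u}$ yields $\gamma a\|\hat{\mathbf u}-\mathbf u\|^2/2\le\Xi\|\hat{\mathbf u}-\mathbf u\|$. Hence $\mathbf w_\perp=\mathbf w-(\hat{\mathbf u}^{\rm T}\mathbf w)\hat{\mathbf u}$ satisfies $\gamma\|\mathbf w_\perp\|\le2\Xi$, which also holds if $a=0$. It follows that $\alpha_*\|\mathbf w_\perp\|\le C\Xi+R_w\zeta_1$. Since $\psi\ge N^{-1/2}$,

$$\mathbb E\|\mathbf w_\perp\|^2\le C\min\{1,\psi/\alpha_*\}^2. \tag{16}$$

Now condition on the split and on the data in $I_1$. Put $s=(1+\|\mathbf w_\perp\|^2)^{1/2}$ and $a_*=\hat{\mathbf u}^{\rm T}\mathbf w/s$. For $i\in I_2$,

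$$y_i=\operatorname{sign}(a_*t_i+e_i'+o_i/s),\qquad t_i=\hat{\mathbf u}^{\rm T}\mathbf d_i,\quad e_i'=(\mathbf d_i^{\rm T}\mathbf w_\perp+e_i)/s,$$

where $t_i$ and $e_i'$ are independent standard normal variables. This is exactly (M2) in dimension one, with an outlier law within total variation $\zeta_2$ of $\mathcal M$.

Let $\hat a$ be the estimate (14) computed from these pairs $(t_i,y_i)$. The proof of Theorem 3, with the extra term $2\zeta_2$ in (15), gives

$$\mathbb E(\hat a-a_*)^2\le C\big(N^{-1/2}+\rho(N^{-1/2})\big)^2.$$

Finally, $\|\hat a\hat{\mathbf u}-\mathbf w\|\le|\hat a-a_*|+(1+R_w)\|\mathbf w_\perp\|$. Together with (16), this proves the upper bound.

*Lower bound.* Theorem 2 supplies the term $\rho$. For the other term, take $\mathbf o=\mathbf 0$ and $\beta=1$ if $R_o<\infty$. If $R_o=\infty$, take $\beta$ from (12), and let the $o_i$ be independent, equal to zero with probability $\beta$ and to $\pm\infty$ with equal probabilities otherwise. Then

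$$\Pr[y_i=1\mid\mathbf d_i]=\tfrac12+\beta\big(\Phi(\mathbf d_i^{\rm T}\mathbf w)-\tfrac12\big).$$

So the Kullback-Leibler divergence of the sample law at $\mathbf w$ from that at $\mathbf 0$ is at most $N\beta^2\|\mathbf w\|^2$.

Let $t=c'\min\{1,\psi/\beta\}$ with $c'$ small. The standard packing bound for sparse vectors gives $M\ge2$ elements of $\mathcal W$ of norm $t$, at mutual distances at least $ct$, with $\log M\ge cN\psi^2$. By Fano's inequality [14, Thm. 2.5], every estimator errs by at least $ct$ with probability at least $1/2$ at one of these points or at $\mathbf 0$.

The event $\|\mathbf o\|_0>\kappa_o$ has probability at most $0.1$, so $\mathcal R\ge ct$. Since $\beta\le2\alpha_*+40/N$ and $\psi\ge N^{-1/2}$, we have $t\ge c\min\{1,\psi/\alpha_*\}$. □
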